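\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\TS}{\textsc{TS}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\iprod}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Paying for Every Context:\\ Thompson Sampling with the True Prior Is\\ Polynomially Suboptimal in Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
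We consider linear contextual bandits with $d$ features, $K$ actions, bounded losses with independent noise, and a sequence of contexts fixed in advance. The minimax regret is $\tO(\sqrt{dT})$. When there is a single context, Thompson sampling attains this rate in the Bayesian sense for every prior and likelihood. We prove that this guarantee does not extend to several contexts. For $K=d/2$ and any number of contexts $M$ up to about $d^{1/4}$, we construct a model in which exact Thompson sampling, given the true prior and likelihood, has Bayesian regret $\Omega(\sqrt{MdT})$. This is tight up to a factor $\sqrt{\log K}$. In general, Thompson sampling can exceed the minimax rate by a factor $\min\{K,d\}^{1/8}$, up to logarithms. The same holds for every policy that only plays actions that are optimal for some parameter consistent with the data. We also show that the factor lost by Thompson sampling is always $\tO(\min\{K,d\}^{1/4})$, which halves the exponent given by the lifted information ratio.
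\end{abstract}

\section{Introduction}
Much of the theoretical case for Thompson sampling \citep{Tho33} rests on guarantees that hold for all priors. Its Bayesian regret is controlled by the widths of any valid confidence bounds \citep{RvR14}. In a $d$-dimensional linear bandit with $K$ fixed actions and bounded losses, it is $O(\sqrt{dT\log K})$ regardless of the prior and the likelihood \citep{RvR16}. The same rate is minimax optimal, up to logarithms, when the actions change according to an arbitrary predetermined sequence of contexts \citep{Aue02,CLRS11,LWZ19}. The algorithms that attain it there, such as SupLinUCB, split their data into layers and discard much of it in each decision. One would expect a method that uses the exact posterior to do at least as well.

\citet{NOPS22} took up the task of carrying the information-theoretic analysis over to contextual problems. They pointed out that the direct approach, which measures information about the optimal policy, pays a factor $\sqrt{M}$ when there are $M$ contexts. To avoid this factor they measured information about the model parameter, by means of a \emph{lifted information ratio}. For a Gaussian prior with Gaussian noise, this recovers the rate $\tO(\sqrt{dT})$. For general priors, their bounds and the extensions of \citet{GROS23} give $\tO(\sqrt{dT\min\{K,d\}})$. To our knowledge, it has remained open whether these polynomial factors come from the analysis or from the algorithm.

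We show that a polynomial factor comes from the algorithm. In our construction, $M$ contexts are shown one after another on a schedule known to the learner, and Thompson sampling has Bayesian regret $\Omega(\sqrt{MdT})$. Up to a factor $\sqrt{\log K}$, it pays for each context as much as it would for an unrelated $d$-dimensional problem, although all contexts share one weight vector. The construction allows $M$ to grow almost as fast as $d^{1/4}$. It thus gives regret $\widetilde\Omega(d^{5/8}\sqrt T)$ on an instance where SupLinUCB, which knows neither the prior nor the likelihood, has regret $\tO(\sqrt{dT})$. The proof only uses the fact that Thompson sampling never plays an action that the data have ruled out. Hence no change of prior, temperature or optimism bonus in the posterior removes the problem.

Known negative results for linear bandits are of a different kind. \citet{HB20} show that Gaussian Thompson sampling can fail when its model does not match the environment. The linear examples of \citet{RvR18} show that a better policy may exist for a particular prior, but the regret in them remains $O(\sqrt{dT\log K})$. The closest work is that of \citet{Jin26}. He proves that the minimax regret is $\widetilde\Theta(K^{1/4}\sqrt{dT})$, for $K\le d$ and $T\ge d^2$, when an adversary builds new feature vectors from the true parameter and the learner's history. That lower bound applies to all algorithms and does not concern fixed contexts. We borrow the device behind Jin's upper bound to prove that Thompson sampling has regret $\tO(\min\{K,d\}^{1/4}\sqrt{dT})$ for every prior.

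Our lower bound has one qualification that we wish to state at the outset. Its noise is bounded, centered and independent across rounds given the parameter, as the results of \citet{RvR16} and \citet{CLRS11} require. However, the shape of the noise depends on the parameter and is designed for the purpose. The losses can be made arbitrarily close to two-valued, but we do not settle the case of an exactly Bernoulli or Gaussian likelihood.

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:idea} explains the mechanism informally. The results are stated in Section~\ref{sec:results}, the lower bounds are proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conc} discusses what remains open.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $e_a$ for a standard basis vector, $\norm{\cdot}$ for the Euclidean norm, and $\norm{v}_V^2=v^\top Vv$. Total variation distance is denoted by $\TV$, entropy by $H$ and mutual information by $I$. Logarithms are natural, and a tilde over asymptotic notation hides powers of $\log(dKT)$.

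\section{Preliminaries}\label{sec:prelim}
A model consists of a parameter space $\Theta$, a context space $\X$, and a loss distribution $P_{\theta,x,a}$ on $[-1,1]$ for every $\theta\in\Theta$, $x\in\X$ and $a\in[K]$. We call it \emph{linear} of dimension $d$ if the mean of $P_{\theta,x,a}$ is
\[
\ell(\theta,x,a)=\iprod{w(\theta)}{\varphi(x,a)}
\]
for known maps $w$ and $\varphi$ into the unit ball of $\real^d$. As in \citet{RvR16}, the parameter specifies the whole loss distribution, and only the means are required to be linear.

A parameter $\theta^\star$ is drawn from a known prior $Q_1$. In round $t\in[T]$, the learner sees a context $X_t$, selects an action $A_t$, and observes a fresh draw $L_t\sim P_{\theta^\star,X_t,A_t}$. The history up to the end of round $t$ is $\F_t$. The Bayesian regret is
\[
R_T=\E\Bigl[\sum_{t=1}^T\bigl(\ell(\theta^\star,X_t,A_t)-\ell(\theta^\star,X_t,A_t^\star)\bigr)\Bigr],
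\]
where $A_t^\star$ minimizes $\ell(\theta^\star,X_t,\cdot)$. Unless we say otherwise, the sequence of contexts is deterministic. Thompson sampling (\TS) draws $\theta_t$ from the posterior given $\F_{t-1}$ and plays the minimizer of $\ell(\theta_t,X_t,\cdot)$. Ties are always broken in favor of the smallest index.

Suppose that the loss distributions have finite support. We call a policy \emph{proper} if, almost surely, each $A_t$ minimizes $\ell(\theta,X_t,\cdot)$ for some $\theta\in\Theta$ with
\[
\prod_{s<t}P_{\theta,X_s,A_s}(\{L_s\})>0 .
\]
\TS is proper. It stays proper if the prior is changed, if the likelihood is raised to a positive power, or if the posterior is reweighted by a feel-good term like that of \citet{Zha21}. Optimism over likelihood-based confidence sets is proper as well. Methods that replace the likelihood by a squared loss need not be.

We use two known bounds for comparison. First, for every linear model, parameter and fixed context sequence, SupLinUCB has expected regret $O\bigl(\sqrt{dT\log^3(KT)}\bigr)$ \citep{Aue02,CLRS11}. Second, if the context never changes, then \TS satisfies $R_T\le\sqrt{2dT\log K}$ for every linear model and prior \citep[Propositions 1 and 5, rescaled to losses in ${[-1,1]}$]{RvR16}. Now let $T=Mm$ and consider the schedule
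\begin{equation}\label{eq:schedule}
X_t=\lceil t/m\rceil\in[M].
\end{equation}
We refer to the $m$ rounds with context $x$ as \emph{phase} $x$. Applying the second bound to each phase, with the current posterior as the prior, shows that \TS satisfies
\begin{equation}\label{eq:restart}
R_T\le M\sqrt{2dm\log K}=\sqrt{2MdT\log K}.
\end{equation}

\section{Changing contexts and survivorship bias}\label{sec:idea}
This section is informal, and the proofs do not depend on it. To make \eqref{eq:restart} tight, we would like each phase to contain one hidden action $J_x$ that is better than the others by $\Delta\approx\sqrt{K/m}$. A linear model of dimension $d\approx K$ cannot represent such losses exactly. Planting $M$ good actions typically moves every other mean by about $\eps\approx\Delta\sqrt{M/K}$. These perturbations are small, but over $T$ rounds they carry about $T\eps^2\approx M^2$ nats of evidence. Identifying all the good actions takes only $M\log K$ nats. This is how linear structure lets a learner transfer knowledge between contexts.

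Our idea is to cancel the perturbations by selection. Suppose that an action with mean $u$ has been played $N$ times, and that its mean becomes $u+\delta$ when the context changes. The likelihood ratio of its past losses under the two means is typically $1\pm O(|\delta|\sqrt N)$. By rejection sampling, we can therefore withdraw the action with probability $O(\eps\sqrt N)$ in such a way that, \emph{if it survives, its past losses look as though its mean had always been $u+\delta$}. A learner that only plays surviving actions then sees no change at all. Since $N\approx T/K$, the fraction of actions withdrawn over all phases is about
\[
M\eps\sqrt{T/K}\approx M^2/\sqrt K .
\]
When $M\ll K^{1/4}$, most actions survive, and the good ones remain hidden among them.

That adaptive sampling can bias linear estimates is well known \citep{HB20,KDLMW21,Lat23}, and related failures of identification occur in panel data with feedback \citep{Cha22}. Here we need the bias to hide a new signal after every change of context, while reusing the same coordinates.

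A fixed context sequence does not allow anyone to withdraw actions. However, a proper policy drops an action by itself as soon as the data prove that it is not optimal. We therefore let the losses deliver such proofs. The difficulty is that the decision to withdraw must depend on past noise, whereas the losses must be independent given $\theta^\star$. We resolve this by storing in $\theta^\star$ a decision for every possible history, and using secret sharing to let the learner read only the decision for the history that occurred. This step is in the spirit of the private simultaneous messages of \citet{FKN94}.

\section{Main results}\label{sec:results}
Our main theorem shows that the bound \eqref{eq:restart} cannot be improved by more than a factor of order $\sqrt{\log K}$.

\begin{thm}\label{th:main}
There is a universal constant $C$ with the following property. Let $M,K\ge2$ satisfy $K\ge CM^4\log^2K$, let $d=2K$, and let $T\ge Md^2$ be a multiple of $M$. There exist a linear model of dimension $d$, with $M$ contexts, $K$ actions and finitely supported loss distributions, and a prior, such that on the schedule \eqref{eq:schedule} every proper policy has
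\[
R_T\ge\frac{1}{200}\sqrt{MdT}.
\]
In particular, this holds for \TS. The model satisfies $\norm{w(\theta)}^2\le Md^2/T$ for all $\theta\in\Theta$.
\end{thm}

The proof is in Section~\ref{sec:proof_main}. Taking $M$ as large as possible and combining independent copies gives a bound for all $d$ and $K$ (Appendix~\ref{app:cor}).

\begin{cor}\label{cor:main}
There are universal constants $c,n_0>0$ such that the following holds whenever $n=\min\{K,d\}\ge n_0$ and $T\ge d^{9/4}$. There exist a linear model of dimension $d$ with $K$ actions, a prior and a deterministic context sequence for which \TS, and every other proper policy, has
\[
R_T\ge c\,\frac{n^{1/8}}{(\log n)^{1/4}}\,\sqrt{dT}.
\]
\end{cor}

For example, take $K=d$ and $T=d^3$. The regret of \TS then exceeds that of SupLinUCB on the same instance by a factor $\widetilde\Omega(d^{1/8})$. On this instance, any policy that attains the minimax rate must sometimes play an action that the data have already proved suboptimal.

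\subsection{Binary losses with withdrawn actions}
The first step toward Theorem~\ref{th:main} is a lower bound for all policies that uses ordinary binary losses. In the \emph{withdrawal game}, the contexts follow \eqref{eq:schedule}, and the loss $Y_t\in\{-1,1\}$ has mean $\iprod{w}{\varphi(X_t,A_t)}$ for an unknown vector $w$. Between phases, an adversary who knows the parameter and the history may publicly and permanently withdraw some actions. It may not withdraw an action that is optimal in any context. The learner must choose among the remaining actions.

\begin{thm}\label{th:withdraw}
Let $M,K,d,T$ be as in Theorem~\ref{th:main}. There exist features in the unit ball of $\real^d$, a prior on that ball and an adversary such that every policy in the withdrawal game has $R_T\ge\sqrt{MdT}/64$.
\end{thm}

The lower bound of \citet{Jin26} has a larger exponent, but his adversary creates feature vectors that are correlated with the learner's current estimation error. In Theorem~\ref{th:withdraw} there are at most $d^{5/4}$ feature vectors, all announced before the game. Adaptive availability alone therefore rules out regret $\tO(\sqrt{dT})$.

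\subsection{An upper bound for all priors}
Our last result limits how large the gap can be. It allows the adaptive contexts considered by \citet{NOPS22}.

\begin{thm}\label{th:upper}
Consider any linear model and prior. Let each context be chosen on the basis of the history and independent randomness, without access to $\theta^\star$. With $n=\min\{K,d\}$, $G=d\log(1+T/d)$ and $\gamma=\log(2KT+1)$, \TS satisfies
\[
R_T\le5(n\gamma)^{1/4}\sqrt{T(1+G)}+\sqrt{2n\gamma T}=\tO\bigl(n^{1/4}\sqrt{dT}\bigr).
\]
\end{thm}

The proof (Appendix~\ref{app:upper}) measures information about a short list of corrections to the least-squares estimate. These lists are the ``repair sequences'' of \citet{Jin26}, whose algorithms enumerate all of them. In our argument they only appear in the analysis.

\section{Analysis}\label{sec:analysis}
This section proves Theorems~\ref{th:withdraw} and~\ref{th:main}. Two lemmas that follow standard lines are proved in Appendix~\ref{app:omitted}. Throughout, we set
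\[
m=\frac TM,\qquad\Lambda=\log K,\qquad\eta=\frac1{48},\qquad
\Delta=\sqrt{\frac{K}{128m}}=\frac1{16}\sqrt{\frac{Md}{T}},\qquad
\eps=4\Delta\sqrt{\frac{M\Lambda}{K}} .
\]
We take $C\ge16$ large enough that the assumption $K\ge CM^4\Lambda^2$ implies
\begin{equation}\label{eq:conditions}
K\ge100,\qquad K\ge\frac{6M^4\Lambda^2}{\eta^2},\qquad\frac{48\Lambda\eps}{\Delta}\le\frac\eta M .
\end{equation}
The last condition is equivalent to $M^3\Lambda^3\le(\eta/192)^2K$. It holds for large $C$ because $\Lambda^{3/2}\le4K^{1/4}$, so that $M^3\Lambda^3=(M^4\Lambda^2)^{3/4}\Lambda^{3/2}\le4C^{-3/4}K$. We will use the consequences $M\le K/8$ and $\eps\le\Delta/16$. The assumption on $T$ gives $\Delta\le1/16$.

\subsection{The hard instance}\label{sec:instance}
Let $J=(J_1,\dots,J_M)$ range over tuples of distinct actions. We also write $J$ for the set of its entries.

\begin{lemma}\label{lem:geometry}
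There are unit vectors $\psi_{x,a}\in\real^K$, for $x\in[M]$ and $a\in[K]$, such that all but a fraction $3/K^2$ of the tuples $J$ admit a vector $\beta_J$ with $\norm{\beta_J}^2\le2M\Delta^2$ and, for all $x\in[M]$,
\[
\iprod{\psi_{x,a}}{\beta_J}=-\Delta\II{a=J_x}\quad\text{for }a\in J,
\qquad
|\iprod{\psi_{x,a}}{\beta_J}|\le\eps\quad\text{for }a\notin J .
\]
\end{lemma}

Call these tuples \emph{good}. For a good $J$, put $z_{x,a}=\iprod{\psi_{x,a}}{\beta_J}$ if $a\notin J$ and $z_{x,a}=0$ if $a\in J$. The prior draws $J$ uniformly among the good tuples. Independently, it draws $\xi_1,\dots,\xi_K$ i.i.d.~from the density
\[
f(u)\propto\exp(-24\Lambda|u|/\Delta)\,\II{|u|\le\Delta/4}.
\]
The features and the weight vector are
\[
\varphi(x,a)=\frac{1}{\sqrt2}(e_a,\psi_{x,a}),\qquad
w_{J,\xi}=\sqrt2\,\bigl((\xi_a-z_{1,a})_{a\in[K]},\ \beta_J\bigr).
\]
The features are unit vectors, and
\[
\norm{w_{J,\xi}}^2\le2K(5\Delta/16)^2+4M\Delta^2\le K\Delta^2\le Md^2/T\le1 .
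\]
The mean losses are
\begin{equation}\label{eq:means}
\mu(x,a)=u_{x,a}-\Delta\II{a=J_x},\qquad\text{where }u_{x,a}=\xi_a+z_{x,a}-z_{1,a}.
\end{equation}
We have $\mu(x,J_x)\le-3\Delta/4$, while $\mu(x,a)\ge-\Delta/4-2\eps\ge-3\Delta/8$ for $a\ne J_x$. Thus $J_x$ is the unique optimal action in context $x$, with a gap of at least $3\Delta/8$.

\paragraph{The adversary.} After each phase $x<M$, the adversary treats every remaining action $a\notin J$ independently. Let $y_1,\dots,y_N$ be all the losses observed for $a$ so far, and define
\begin{equation}\label{eq:gh}
g(u)=f(u)\prod_{i=1}^N\frac{1+y_iu}{2},\qquad h(N)=\frac\eta M\Bigl(2+\frac{KN}{T}\Bigr).
\end{equation}
The action is kept with probability
\begin{equation}\label{eq:keep}
\min\Bigl\{1,\ e^{-h(N)}\,\frac{g(u_{x+1,a})}{g(u_{x,a})}\Bigr\},
\end{equation}
interpreted as zero if $g(u_{x,a})=0$, and is withdrawn otherwise. Actions in $J$ are always kept. Note that the rule does not depend on the order of the losses.

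\subsection{The proof of Theorem~\ref{th:withdraw}}\label{sec:proof_withdraw}
By conditioning on the learner's random seed, we may assume that its policy is deterministic. We compare the game above with a \emph{reference game} that has no perturbations and is defined for every tuple $J$. In the reference game, $\xi$ has the same law as before, and the mean loss is $\xi_a-\Delta\II{a=J_x}$. After each phase $x<M$, each remaining $a\notin J$ is kept with probability $e^{-h(N)}$, where $N$ is the number of times it has been played.

The following lemma is the heart of the argument.

\begin{lemma}\label{lem:hide}
For every good $J$ and every policy, the laws of the learner's history in the two games, averaged over $\xi$, are within total variation distance $2/K$.
\end{lemma}

\begin{proof}
We view both games as Markov chains. The state consists of the history and of one number $u_a$ for each \emph{remaining} action. Initially, $u_a=\xi_a$ in both chains. A round of phase $x$ has the same transition in both: the policy selects $a$ and observes a sign with mean $u_a-\Delta\II{a=J_x}$. Between phases we process the actions $a\notin J$ one at a time, skipping those already withdrawn. Let $\delta=z_{x+1,a}-z_{x,a}$, so that $|\delta|\le2\eps$.
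\begin{itemize}
\item The true chain keeps $a$ with probability $\min\{1,e^{-h(N)}g(u_a+\delta)/g(u_a)\}$, and then replaces $u_a$ by $u_a+\delta$.
\item The reference chain keeps $a$ with probability $e^{-h(N)}$ and leaves $u_a$ unchanged.
\end{itemize}
In both chains, $u_a$ is deleted from the state if $a$ is withdrawn.

Consider the hybrid chains that use reference transitions up to some step and true transitions afterwards. Markov kernels do not increase total variation distance. By the triangle inequality, the distance between the final laws is therefore at most the sum of the one-step errors. Here, the error of a step is the distance between the results of applying its two transitions to the \emph{reference} law of the state just before that step. Only the withdrawal steps contribute, and there are at most $MK\le K^2$ of them. It remains to bound the error of each by $2K^{-3}$.

Fix the step for action $a$ after phase $x$. In the reference game, all losses of $a$ have mean $\xi_a$. Given the history, neither the policy nor the withdrawal probabilities depend on $\xi_a$. Hence, conditionally on the rest of the state, $u_a=\xi_a$ has density $g/Z$, where $Z=\int g$. After the step, the outcomes in which $a$ is kept with new value $u$ have density
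\[
\frac{\min\{g(u-\delta),\,e^{-h(N)}g(u)\}}{Z}\quad\text{(true transition)},
\qquad
\frac{e^{-h(N)}g(u)}{Z}\quad\text{(reference transition)}.
\]
The first density is at most the second. Both transitions send their remaining mass to the same state, in which $a$ is withdrawn. The conditional distance is thus
\[
\frac1Z\int\bigl(e^{-h(N)}g(u)-g(u-\delta)\bigr)_+\,du
\le\frac1Z\int g(u)\,\II{g(u-\delta)<e^{-h(N)}g(u)}\,du .
\]
Averaging over the rest of the state, the error is at most the reference probability of the event
\begin{equation}\label{eq:bad}
g(\xi_a-\delta)<e^{-h(N)}g(\xi_a).
\end{equation}

We treat the two factors of $g$ separately. The choice of $f$ gives $\Prob[|\xi_a|>\Delta/8]\le e^{-3\Lambda}=K^{-3}$. If $|\xi_a|\le\Delta/8$, then $\xi_a-\delta$ lies in the support of $f$, and by \eqref{eq:conditions},
\begin{equation}\label{eq:prior_ratio}
\log\frac{f(\xi_a)}{f(\xi_a-\delta)}\le\frac{48\Lambda\eps}{\Delta}\le\frac\eta M .
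\end{equation}
For the likelihood factor, condition on $\xi$. In each round with $A_t=a$, let
\[
B_t=\log\frac{1+Y_t\xi_a}{1+Y_t(\xi_a-\delta)} .
\]
The numerator and denominator are at least $1/2$, so $|B_t|\le2|\delta|\le4\eps$. The conditional mean of $B_t$ is a relative entropy. It is at most the corresponding $\chi^2$ divergence, which is $\delta^2/(1-(\xi_a-\delta)^2)\le8\eps^2$. For $\lambda\ge1$, Hoeffding's lemma then bounds the conditional mean of $e^{\lambda B_t}$ by $e^{16\lambda^2\eps^2}$. Consequently,
\[
\exp\Bigl(\sum_{s\le t:\,A_s=a}(\lambda B_s-16\lambda^2\eps^2)\Bigr)
\]
is a supermartingale. We take $\lambda=3\Lambda M/\eta$ and apply Markov's inequality at the end of phase $x$. Except with probability $K^{-3}$,
\begin{equation}\label{eq:lik_ratio}
\sum_{t\le xm:\,A_t=a}B_t\le\frac{3\Lambda}{\lambda}+16\lambda\eps^2N
=\frac\eta M+\frac{6M^3\Lambda^2}{\eta}\cdot\frac NT
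\le\frac\eta M\Bigl(1+\frac{KN}{T}\Bigr).
\end{equation}
The equality uses $\eps^2T=M^2\Lambda/8$, and the last step uses \eqref{eq:conditions}. The right-hand sides of \eqref{eq:prior_ratio} and \eqref{eq:lik_ratio} add up to $h(N)$. Therefore \eqref{eq:bad} has probability at most $2K^{-3}$, as required.
\end{proof}

In the reference game, withdrawals are the only source of advance information about $J_x$ beyond the other entries of $J$, and few actions are withdrawn. The usual argument for multi-armed bandits therefore applies.

\begin{lemma}\label{lem:reference}
In the reference game with $J$ uniform over all tuples, every policy satisfies
\[
\E\Bigl[\frac1T\sum_{t=1}^T\II{A_t=J_{X_t}}\Bigr]\le\frac14+\frac2K .
\]
\end{lemma}

Restricting $J$ to good tuples increases this expectation by at most $3/K^2$. By Lemma~\ref{lem:hide}, passing to the true game increases it by at most $2/K$. Since $K\ge100$, every policy in the withdrawal game satisfies
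\begin{equation}\label{eq:third}
\E\Bigl[\frac1T\sum_{t=1}^T\II{A_t=J_{X_t}}\Bigr]\le\frac14+\frac4K+\frac3{K^2}\le\frac13 .
\end{equation}
Its regret is therefore at least $\frac23T\cdot\frac38\Delta=\sqrt{MdT}/64$. \qed

\subsection{The proof of Theorem~\ref{th:main}}\label{sec:proof_main}
We now remove the adversary by building its decisions into the parameter.

\paragraph{The parameter.} Let $S=6T^2$. A \emph{ticket} is a tuple $v=(x,a,y,s)\in[M]\times[K]\times\{-1,1\}\times[S]$, and we call $s$ its serial number. For $1\le x<M$, a \emph{record} of depth $x$ is a set of tickets that contains exactly $m$ tickets for each of the contexts $1,\dots,x$, and no others. The parent $r^-$ of such a record $r$ is obtained by removing the tickets of context $x$. We identify subsets of $[K]$ with vectors in $\{0,1\}^K$, and write $\oplus$ for addition modulo $2$. The prior generates the parameter in three steps.
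\begin{enumerate}
\item Draw $(J,\xi)$ as in Section~\ref{sec:instance}.
\item Put $D_\emptyset=\emptyset$. For each record $r$, in order of increasing depth $x$, form $D_r$ by adding actions to $D_{r^-}$. Each $a\notin J\cup D_{r^-}$ is added, using fresh randomness, with probability one minus \eqref{eq:keep}. In this formula, $y_1,\dots,y_N$ are the signs on those tickets of $r$ whose action is $a$.
\item Independently for each record $r$, draw \emph{shares} $U_{r,v}\in\{0,1\}^K$, one for each $v\in r$, uniformly subject to $\bigoplus_{v\in r}U_{r,v}=D_r$.
\end{enumerate}
The parameter is $\theta=(J,\xi,U)$. The space $\Theta$ consists of all such triples in which $J$ is good, $\xi\in[-\Delta/4,\Delta/4]^K$, and the set $\bigoplus_{v\in r}U_{r,v}$ is disjoint from $J$ for every record $r$.

\paragraph{The losses.} The \emph{tag} of a ticket $v$ is the list $(U_{r,v})_{r\ni v}$ of its shares. There are finitely many possible pairs of a ticket and a tag. Fix any $\tau\in(0,1)$ and an injective code that maps these pairs into $(0,\tau]$. To sample from $P_{\theta,x,a}$, independently draw a sign $y$ with the mean $\mu(x,a)$ from \eqref{eq:means}, a uniform $s\in[S]$, and a uniform sign $\zeta$. With $v=(x,a,y,s)$, return
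\[
L=\tfrac12\bigl(y+\zeta\cdot\mathrm{code}(v,\text{tag of }v)\bigr).
\]
This distribution has finite support, lies within $\tau/2$ of $\{-1/2,1/2\}$, and has mean $\mu(x,a)/2$. The model is thus linear, with $w(\theta)=w_{J,\xi}/2$. Observing $L$ is equivalent to observing the ticket, its tag and $\zeta$.

\paragraph{Proper policies respect the withdrawals.} Suppose that no serial number has been repeated so far. For each completed phase $x<M$, the tickets received in phases $1,\dots,x$ form a record $r_x$. These are the only records for which the learner holds every ticket, because it receives at most $m$ tickets of each context. Let $\theta'=(J',\xi',U')$ be any parameter with positive likelihood. It agrees with $\theta^\star$ on all observed shares, so $\bigoplus_{v\in r_x}U'_{r_x,v}=D_{r_x}$. By the definition of $\Theta$, the tuple $J'$ avoids $D_{r_x}$. The unique optimal action of $\theta'$ in context $x+1$ is $J'_{x+1}$. Hence a proper policy plays no action of $D_{r_x}$ during phase $x+1$.

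\paragraph{The tags reveal nothing else.} Fix a proper policy $\pi$. We construct a policy for the withdrawal game that runs $\pi$ on simulated losses. After playing the action chosen by $\pi$ and observing $Y_t$, it draws a serial number and a sign $\zeta$, and forms the ticket. It fills the tag with independent uniform shares, with one exception. In the last round of a phase $x<M$, it waits for the adversary's move. It then chooses the final share of $r_x$ so that the shares of $r_x$ add up to the set of all actions withdrawn so far. If a serial number repeats, or if $\pi$ requests a withdrawn action, the simulation stops and the policy plays arbitrary remaining actions.

We check that the simulated observations have the correct law until the simulation stops. Condition on $(J,\xi)$ and on the seed of $\pi$. Consider a possible sequence of $t$ observations with distinct serial numbers, in which the actions are those chosen by $\pi$ and none was withdrawn when played. Suppose that it displays $q$ shares in total and completes the records $r_1,\dots,r_j$, whose shares add up to $D^{(1)},\dots,D^{(j)}$. Given all the sets $D_r$, different records have independent shares, and any strict subset of the shares of a record is uniformly distributed. The probability of the sequence in our model is therefore
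\[
\Bigl(\prod_{i=1}^t\frac{1+y_i\,\mu(X_i,A_i)}{4S}\Bigr)\cdot2^{-K(q-j)}\cdot
\Prob\bigl[D_{r_1}=D^{(1)},\dots,D_{r_j}=D^{(j)}\,\big|\,J,\xi\bigr].
\]
By step 2, the last factor is the product of the probabilities that the adversary makes the corresponding withdrawals after the corresponding losses. The simulation thus assigns the same probability to this sequence.

It follows that the two processes can be coupled so that they have the same $(J,\xi)$ and the same actions until the simulation stops. By properness, it almost surely does not stop because of a withdrawn action. A serial number repeats with probability at most $T^2/S=1/6$. By \eqref{eq:third}, the expected fraction of rounds in which $\pi$ plays the optimal action is then at most $1/3+1/6=1/2$. Every other round costs at least $3\Delta/16$, so
\[
R_T\ge\frac{3\Delta T}{32}=\frac{3}{512}\sqrt{MdT}\ge\frac1{200}\sqrt{MdT}.
\]
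This proves the theorem. \qed

\section{Conclusion}\label{sec:conc}
For linear bandits with bounded losses, Thompson sampling attains the minimax rate up to logarithms when there is one context, but can miss it by a polynomial factor when there are several. For up to about $d^{1/4}$ contexts, the factor $\sqrt M$ in the direct information-theoretic bound is necessary. In particular, no choice of information ratio can extend the $\tO(\sqrt{dT})$ guarantee of \citet{RvR16}, in its full generality, to contextual problems.

Two questions remain. The first is the exact exponent of $\min\{K,d\}$ for fixed context sequences, which our results place between $1/8$ and $1/4$. The second is whether a polynomial gap persists when the likelihood is exactly Bernoulli or Gaussian. Theorem~\ref{th:withdraw} uses only binary losses, but Section~\ref{sec:proof_main} needs observations that reveal more about the parameter than its weight vector. An $\tO(\sqrt{dT})$ bound for those likelihoods, if true, must therefore use more than the linearity of the means and the independence and tails of the noise.

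\appendix

\section{Omitted proofs}\label{app:omitted}

\subsection{The proof of Lemma~\ref{lem:geometry}}
Draw the vectors $\psi_{x,a}$ independently and uniformly from $\{-K^{-1/2},K^{-1/2}\}^K$, and fix a tuple $J$. Let $\Psi$ be the matrix whose $M^2$ rows are the vectors $\psi_{x,a}$ with $a\in J$. By Hoeffding's inequality and \eqref{eq:conditions}, all inner products between distinct rows are at most $1/(2M^2)$ in absolute value, except with probability
\[
M^4\exp\bigl(-K/(8M^4)\bigr)\le K^{-2}.
\]
When they are, Gershgorin's theorem gives $\Psi\Psi^\top\succeq I/2$. Let $b$ have entries $b_{x,a}=-\Delta\II{a=J_x}$, and put $\beta_J=\Psi^\top(\Psi\Psi^\top)^{-1}b$. Then $\Psi\beta_J=b$ and $\norm{\beta_J}^2\le2\norm{b}^2=2M\Delta^2$.

For $a\notin J$, the vector $\psi_{x,a}$ is independent of $\Psi$. Conditionally on any $\Psi$ as above, Hoeffding's inequality gives
\[
\Prob\bigl[|\iprod{\psi_{x,a}}{\beta_J}|>\eps\bigr]\le2\exp\Bigl(-\frac{K\eps^2}{4M\Delta^2}\Bigr)=2K^{-4}.
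\]
There are at most $K^2$ such pairs $(x,a)$. Hence $J$ fails to be good with probability at most $3K^{-2}$. The expected fraction of tuples that are not good is then at most $3K^{-2}$, and some realization of the vectors attains this bound. \qed

\subsection{The proof of Lemma~\ref{lem:reference}}
We adapt the change-of-measure argument of \citet{ACFS02}. Fix a phase $x$, and condition on $\xi$ and on $(J_{x'})_{x'\ne x}$. Then $J_x$ is uniform on a set $\mathcal C$ of $K-M+1\ge K/2$ actions. Let $n_j$ be the number of plays of action $j$ in phase $x$. For $j\in\mathcal C$, consider the following laws of the history up to the last round of that phase.
\begin{itemize}
\item $\Prob_j$ is the law in the reference game with $J_x=j$.
\item $\Prob_j'$ has the same means as $\Prob_j$, but $j$ is subject to withdrawal like the other actions of $\mathcal C$.
\item $\Prob_0$ has the withdrawal rule of $\Prob_j'$, and every action $a$ has mean $\xi_a$ in phase $x$. It does not depend on $j$.
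\end{itemize}
Since $M\ge2$, some action always remains under each of these laws.

Let $p_j$ be the probability under $\Prob_0$ that $j$ is withdrawn before phase $x$. The laws $\Prob_0$ and $\Prob_j'$ agree until that phase begins, and $\Prob_j'$ and $\Prob_j$ can be coupled to agree unless $j$ is withdrawn. Thus $\TV(\Prob_j',\Prob_j)\le p_j$. At the end of any phase, the play counts $N_a$ sum to at most $T$, so $\sum_ah(N_a)\le3\eta K/M$. Together with $1-e^{-h}\le h$, this gives $\sum_{j\in\mathcal C}p_j\le3\eta K$.

The laws $\Prob_0$ and $\Prob_j'$ differ only in the mean of action $j$ during phase $x$. Each play of that action contributes at most $\Delta^2/(1-(\xi_j-\Delta)^2)\le2\Delta^2$ to the relative entropy. The chain rule and Pinsker's inequality give $\TV(\Prob_0,\Prob_j')\le\sqrt{\Delta^2\E_0[n_j]}$. Therefore
\[
\E_j[n_j/m]\le\E_0[n_j/m]+\sqrt{\Delta^2\E_0[n_j]}+p_j .
\]
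We average over $j\in\mathcal C$, using $\sum_jn_j\le m$ and Jensen's inequality:
\[
\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\E_j[n_j/m]\le\frac2K+\sqrt{\frac{2\Delta^2m}{K}}+6\eta=\frac2K+\frac18+\frac18 .
\]
Averaging over the conditioning and over $x$ proves the lemma. \qed

\subsection{The proof of Corollary~\ref{cor:main}}\label{app:cor}
Define
\[
K_0=\lfloor n/2\rfloor,\quad d_0=2K_0,\quad B=\lfloor d/d_0\rfloor,\quad
M=\Bigl\lfloor\Bigl(\frac{K_0}{C\log^2K_0}\Bigr)^{1/4}\Bigr\rfloor,\quad T_0=M\Bigl\lfloor\frac{T}{BM}\Bigr\rfloor .
\]
For large $n_0$ we have $2\le M\le d^{1/4}/2$, so that $T\ge2Md^2$. It follows that $Bd_0\ge d/2$, $BT_0\ge T/2$ and $T_0\ge BMd_0^2$.

Take $B$ independent copies of the model of Theorem~\ref{th:main} with parameters $(M,K_0,d_0,T_0)$. Place them on disjoint sets of coordinates and present them one after another. The combined weight vector has squared norm at most $BMd_0^2/T_0\le1$. Pad the action set to size $K$ with duplicates of the first action. Fill the leftover rounds with a context whose features and losses are zero.

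The history preceding a copy is independent of the parameter of that copy, so it can be treated as part of the learner's random seed. A parameter with positive likelihood in the combined model has positive likelihood in each copy. Hence a proper policy acts as a proper policy within each copy, and Theorem~\ref{th:main} gives
\[
R_T\ge\frac{B}{200}\sqrt{Md_0T_0}=\frac1{200}\sqrt{M(Bd_0)(BT_0)}\ge\frac1{400}\sqrt{MdT}.
\]
Substituting the value of $M$ completes the proof. \qed

\section{The proof of Theorem~\ref{th:upper}}\label{app:upper}
Write $w^\star=w(\theta^\star)$, $\varphi_{t,a}=\varphi(X_t,a)$ and $\varphi_t=\varphi_{t,A_t}$. Let $V_t=I+\sum_{s<t}\varphi_s\varphi_s^\top$ and $\sigma_{t,a}=\norm{\varphi_{t,a}}_{V_t^{-1}}$. We have $\det V_{t+1}=(1+\sigma_{t,A_t}^2)\det V_t$, $\sigma_{t,a}\le1$ and $\log\det V_{T+1}\le G$. These give the usual elliptical potential bounds
\begin{equation}\label{eq:elliptical}
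\sum_{t=1}^T\norm{\varphi_t}^2_{V_{t+1}^{-1}}=\sum_{t=1}^T\frac{\sigma_{t,A_t}^2}{1+\sigma_{t,A_t}^2}\le G,
\qquad\sum_{t=1}^T\sigma_{t,A_t}^2\le2G .
\end{equation}

\paragraph{Repairs.} Fix $\alpha>0$. Following \citet{Jin26}, we maintain an auxiliary estimate $\widetilde w$, initially zero, with the help of $w^\star$. After $X_t$ is revealed, we repeat the following step as long as some action satisfies $|\iprod{\varphi_{t,a}}{\widetilde w-w^\star}|>\alpha\sigma_{t,a}$. Take the first such $a$, let $\zeta$ be the sign of the inner product, record the triple $(t,a,\zeta)$, and subtract $\zeta\alpha V_t^{-1}\varphi_{t,a}/\sigma_{t,a}$ from $\widetilde w$. This \emph{repair} changes $\norm{\widetilde w-w^\star}^2_{V_t}$ by
\[
\alpha^2-2\alpha|\iprod{\varphi_{t,a}}{\widetilde w-w^\star}|/\sigma_{t,a}<-\alpha^2,
\]
so the loop terminates. After $L_t$ is observed, we add $V_{t+1}^{-1}\varphi_t(L_t-\iprod{\varphi_t}{\widetilde w})$ to $\widetilde w$.

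The last update turns the error $e=\widetilde w-w^\star$ into $e'=V_{t+1}^{-1}(V_te+\varphi_t\nu_t)$, where $\nu_t=L_t-\iprod{\varphi_t}{w^\star}$. Given $\theta^\star$, $\F_{t-1}$, $X_t$ and $A_t$, the noise $\nu_t$ is centered and has variance at most one. Since $V_{t+1}\succeq V_t$, the conditional mean of $\norm{e'}^2_{V_{t+1}}$ is at most $\norm{e}^2_{V_t}+\norm{\varphi_t}^2_{V_{t+1}^{-1}}$. The squared error starts at $\norm{w^\star}^2\le1$ and is nonnegative. By \eqref{eq:elliptical}, the expected number of repairs is thus at most $(1+G)/\alpha^2$.

Let $W_t$ be the list of triples recorded up to and including round $t$. It is a word over an alphabet of size $2KT$. Appending an end symbol gives a prefix code, so
\begin{equation}\label{eq:entropy}
H(W_T)\le\bigl(1+(1+G)/\alpha^2\bigr)\gamma .
\end{equation}

\paragraph{Regret and information.} Let $\E_t$ and $I_t$ denote expectation and mutual information given $(\F_{t-1},X_t)$. Under this conditioning, $W_t$ is a function of $\theta^\star$. The action $A_t$ is independent of $\theta^\star$ and has the same law as $A_t^\star$. Put $\overline w=\E_t[w^\star]$ and $\widehat w=\E_t[w^\star\mid W_t]$. The conditional regret of round $t$ is then
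\[
\E_t\bigl[\iprod{\varphi_{t,A_t^\star}}{\overline w-w^\star}\bigr]
=\E_t\bigl[\iprod{\varphi_{t,A_t^\star}}{\overline w-\widehat w}\bigr]+\E_t\bigl[\iprod{\varphi_{t,A_t^\star}}{\widehat w-w^\star}\bigr].
\]
The repaired estimate is determined by $(\F_{t-1},X_t,W_t)$ and predicts each $\iprod{\varphi_{t,a}}{w^\star}$ within $\alpha\sigma_{t,a}$. Hence $|\iprod{\varphi_{t,a}}{\widehat w-w^\star}|\le2\alpha\sigma_{t,a}$ for all $a$. The second term is therefore at most $2\alpha\E_t[\sigma_{t,A_t^\star}]=2\alpha\E_t[\sigma_{t,A_t}]$.

For the first term, we use the decoupling argument of \citet{RvR16} and \citet{Zha21}. The matrix $\Gamma=\E_t[\varphi_t\varphi_t^\top]$ has rank at most $n$. Writing $\Gamma^+$ for its pseudoinverse, the Cauchy--Schwarz inequality bounds the first term by
\[
\sqrt{\E_t\bigl[\norm{\varphi_{t,A_t^\star}}^2_{\Gamma^+}\bigr]\,\E_t\bigl[\norm{\overline w-\widehat w}^2_\Gamma\bigr]}
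\le\sqrt{n\,\E_t\bigl[\iprod{\varphi_t}{\overline w-\widehat w}^2\bigr]}
\le\sqrt{2n\,I_t\bigl(W_t;(A_t,L_t)\bigr)} .
\]
The last step is Pinsker's inequality, since $L_t\in[-1,1]$ and $\iprod{\varphi_t}{\overline w-\widehat w}=\E_t[L_t\mid A_t]-\E_t[L_t\mid A_t,W_t]$.

\paragraph{Summing over rounds.} The expected information gain satisfies
\begin{align*}
\E\bigl[I_t\bigl(W_t;(A_t,L_t)\bigr)\bigr]&=H(W_t\mid\F_{t-1},X_t)-H(W_t\mid\F_t)\\
&\le H(W_t\mid W_{t-1})+H(W_{t-1}\mid\F_{t-1})-H(W_t\mid\F_t).
\end{align*}
As $W_{t-1}$ is a function of $W_t$, these terms sum to at most $H(W_T)$. The Cauchy--Schwarz inequality, \eqref{eq:elliptical} and \eqref{eq:entropy} now give
\[
R_T\le\sqrt{2nT\,H(W_T)}+2\alpha\sqrt{2TG}
\le\sqrt{2n\gamma T}+\Bigl(\frac{\sqrt{n\gamma}}{\alpha}+2\alpha\Bigr)\sqrt{2T(1+G)} .
\]
Choosing $\alpha=(n\gamma)^{1/4}$ and using $3\sqrt2\le5$ proves the theorem. \qed

\end{document}
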